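# Online Learning, Consistency, and the Optimal Rate of $\mathrm{CV}_{on}$ Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poggio, Voinea and Rosasco measure the stability of an online algorithm by the expected decrease of its loss on the example just seen. They prove that stochastic gradient descent is $\mathrm{CV}_{on}$ stable with a rate proportional to its step size, which is not summable. We determine how much smaller the rate of a consistent algorithm can be. On smooth convex problems with a nondegenerate minimum, the threshold is
$$\kappa\,\lambda\,\frac{\log\log n}{n^2}.$$
Here $\lambda$ is the ratio of gradient noise to curvature, and $\kappa\in[6/5,4/3]$ is a universal constant given by a variational formula. For each constant above $\kappa$, one algorithm attains it on all such problems. No deterministic algorithm, whatever its memory, attains a constant below $\kappa$ when estimating the bias of a coin. The obstruction is one-dimensional: if the gradient covariance has rank at least two, every positive rate is attainable.

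**Contents**

1. Learning, Consistency and Stability
2. The Optimal Rate of Stability

A. Remarks on the Assumptions

B. Bounds on the Constant

## 1 Learning, Consistency and Stability

We first fix the setting and review what is known.

### 1.1 Setting

The sample $S_n=(z_0,\dots,z_{n-1})$ is drawn i.i.d. from a distribution $\rho$ on $Z$. The loss $V:\mathbb R^p\times Z\to\mathbb R_+$ is measurable. In its first argument it is convex and twice continuously differentiable, with $\|\nabla^2V\|\le M$. The risk $I(f)=\mathbb E_zV(f,z)$ is finite and is to be minimized over a closed convex set $K$.

We call $\rho$ *regular* if $I$ has a minimizer $f_K$ in the interior of $K$, the matrix $H=\mathbb E_z\nabla^2V(f_K,z)$ is positive definite, and
$$\Sigma=\mathbb E_z\big[\nabla V(f_K,z)\nabla V(f_K,z)^{\top}\big]$$
is finite and nonzero. We write $\lambda$ for the largest eigenvalue of $H^{-1}\Sigma$.

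**Example 1 (Coins).** Let $p=1$ and $Z=\{0,1\}$, and let $\rho_\theta$ give mass $\theta\in(0,1)$ to $1$. For the square loss $\frac12(f-z)^2$ we have $f_K=\theta$ and $\lambda=\theta(1-\theta)$, provided $\theta$ is interior to $K$. For the logistic loss $\log(1+e^f)-zf$ on $K=\mathbb R$ we have $\lambda=1$.

### 1.2 Online Algorithms and Consistency

An *online algorithm* is a sequence of measurable maps $S_n\mapsto f_n\in K$. It is deterministic and may remember the past, as in the broader of the two notions in [7]. It is *strongly consistent* if $I(f_n)\to I(f_K)$ almost surely, and *weakly consistent* if this holds in probability. For regular $\rho$, convexity makes $I(f_n)\to I(f_K)$ equivalent to $f_n\to f_K$.

**Example 2 (SGD).** Stochastic gradient descent is the recursion $f_{n+1}=\Pi_K(f_n-\gamma_n\nabla V(f_n,z_n))$. Here $\Pi_K$ is the projection onto $K$, and the step sizes satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

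### 1.3 Stability and Its Rates

For batch algorithms, stability yields generalization bounds [1], and a leave-one-out form of it characterizes consistency of empirical risk minimization (ERM) [5]. Poggio, Voinea and Rosasco [7] proposed $\mathrm{CV}_{on}$ stability as the online counterpart and proved it for SGD with rate $C\gamma_n$. Ross and Bagnell [8] study a worst-case variant and obtain the rate $O(1/n)$ for ERM with strongly convex Lipschitz losses. Saha, Jain and Tewari [9] relate the movement of the iterates to regret, and stabilize algorithms by running them in blocks, a device we also use. We know of no earlier summable $\mathrm{CV}_{on}$ rate for a consistent algorithm on regular problems, and of no lower bound valid for all algorithms.

The closest lower bounds concern confidence sequences, whose width must be of order $\sqrt{\log\log n/n}$ infinitely often. This goes back to Farrell [4]. Duchi and Haque [3] prove it by accumulating conditional error probabilities over successive scales, an idea we borrow. Cheng and Zhang [2, Theorem 3.7] give a pathwise version for almost every parameter.

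We need a lower bound on the *product* of this width and the speed of an estimator at the same time $n$. Separate bounds that hold infinitely often cannot be multiplied. Indeed, multiplying the width of the classical iterated-logarithm interval by the speed at which its radius shrinks would suggest the constant $2$, whereas the true constant is at most $4/3$.

## 2 The Optimal Rate of Stability

Put
$$\Delta_n=\mathbb E_{z_n}\big[V(f_n,z_n)-V(f_{n+1},z_n)\,\big|\,S_n\big].$$

**Definition 2.1 ([7]).** An algorithm is $\mathrm{CV}_{on}$ *stable with rate* $\beta_n\to0$ if, almost surely, there is an $N$ such that $0<\Delta_n\le\beta_n$ for all $n>N$.

The index $N$ may depend on the sample, as it must in the stability theorem of [7] (see Appendix A). For SGD on a regular problem with $K=\mathbb R^p$, Taylor's formula gives $\Delta_n\sim\gamma_n\operatorname{tr}\Sigma$. So no admissible choice of step sizes gives a summable rate.

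Our results are expressed through $\omega_n=n^{-2}\log\log n$ and
$$\kappa=\sup_{\int_1^\infty v^2<1}\ \frac{4\int_1^\infty v(x)\,x^{-1}\,dx}{\int_1^\infty x^{-3/2}\big(1-\int_1^xv^2\big)^{-1/2}dx}.\tag{1}$$
Appendix B shows that $6/5\le\kappa\le4/3$. Theorem 1 attains the rate $c\lambda\omega_n$ for every $c>\kappa$. Theorem 3, deduced from the product bound in Theorem 2, rules out $c<\kappa$. Theorem 4 treats gradient noise of higher rank.

### 2.1 Preliminary Facts

We use two standard results.

- *Strassen's law* ([10]; see [6] for vector summands). Let $T_n$ be the partial sums of centered i.i.d. vectors with finite covariance $\Lambda$, interpolated linearly. Almost surely, the uniform distance on $[0,1]$ from $t\mapsto T_{nt}/\sqrt{2n\log\log n}$ to the set $\{\Lambda^{1/2}\phi:\phi(0)=0,\ \int_0^1\|\phi'\|^2\le1\}$ tends to zero. Here $\phi$ ranges over absolutely continuous functions.
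- *Lévy's Borel–Cantelli lemma* [11, §12.15]. Let $(\mathcal G_k)$ be a filtration and $E_k\in\mathcal G_{k+1}$. Almost surely on $\{\sum_k\mathbb P(E_k|\mathcal G_k)=\infty\}$, infinitely many $E_k$ occur.

Define a bounded version of the gradient and its mean effect on the loss:
$$G(f,z)=\frac{\nabla V(f,z)}{1+\|\nabla V(f,z)\|},\qquad \nu(f)=\mathbb E_z\langle\nabla V(f,z),G(f,z)\rangle .$$
For regular $\rho$, the function $\nu$ is $M$-Lipschitz and $\nu(f_K)>0$.

Fix $q>1$ and an integer $m\ge1$, and let $n_j=\lceil q^j\rceil$. Let $\hat f_j$ be the ERM solution over $K$ for $S_{n_j}$. Define $\hat H_j,\hat\lambda_j,\hat\nu_j$ like $H,\lambda,\nu(f_K)$, with $\hat f_j$ in place of $f_K$ and the empirical distribution in place of $\rho$. Set
$$|f|_j^2=\langle f,\hat H_jf\rangle,\qquad \ell_j=2\hat\lambda_j\log\log n_j,\qquad s_j=\sqrt{\ell_j/n_j},$$
$$W_j=\frac1{\ell_j}\sum_{i=j-m+1}^{j}\frac{|\hat f_i-\hat f_{i-1}|_j^2}{1/n_{i-1}-1/n_i}.$$
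The next lemma says that when ERM has recently moved a lot, its remaining error is small.

**Lemma 1.** *If $\rho$ is regular, then almost surely these quantities are well defined for large $j$, $(\hat H_j,\hat\lambda_j,\hat\nu_j)\to(H,\lambda,\nu(f_K))$, and*
$$\limsup_{j\to\infty}\Big(W_j+\frac{|\hat f_j-f_K|_j^2}{s_j^2}\Big)\le1.$$

*Proof.* The Hessian of $V$ is bounded and continuous in $f$. By the uniform law of large numbers, the empirical Hessians converge to $\nabla^2I$ uniformly on compact sets. The empirical gradient at $f_K$ tends to zero. Since $H$ is positive definite, $\hat f_j$ is eventually unique and interior, and it converges to $f_K$. The three estimates then converge, by the law of large numbers and the Lipschitz continuity of $\nabla V$.

Let $T_n=\sum_{i<n}H^{-1/2}\nabla V(f_K,z_i)$. The summands are centered, and their covariance has norm $\lambda$. Expanding the equation for the critical point $\hat f_j$ gives
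$$H^{1/2}(\hat f_j-f_K)=-T_{n_j}/n_j+o(s_j).$$
For $a<b$ we have the identity
$$\frac{\|T_b\|^2}{b}+\frac{\|T_b/b-T_a/a\|^2}{1/a-1/b}=\frac{\|T_a\|^2}{a}+\frac{\|T_b-T_a\|^2}{b-a}.$$
Applying it $m$ times shows that the quantity in the lemma equals
$$\frac1{\ell_j}\Big(\frac{\|T_{n_{j-m}}\|^2}{n_{j-m}}+\sum_{i=j-m+1}^j\frac{\|T_{n_i}-T_{n_{i-1}}\|^2}{n_i-n_{i-1}}\Big)+o(1).$$
By Strassen's law at time $n_j$ and the Cauchy–Schwarz inequality on each subinterval, this is at most $1+o(1)$. ∎

### 2.2 An Algorithm with the Optimal Rate

A small step $u$, chosen before seeing $z_n$, contributes about $-\langle\nabla I(f_n),u\rangle$ to $\Delta_n$. The estimated part of this contribution can be cancelled by a much smaller gradient step, of either sign. What remains is the length of $u$ times the uncertainty about $f_K$. Our algorithm follows ERM as fast as this product allows. By Lemma 1, it may speed up when ERM has moved far.

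**Theorem 1.** *For every $c>\kappa$ there is an online algorithm, depending only on $V$, $K$ and $c$, such that for every regular $\rho$:*

- *it is $\mathrm{CV}_{on}$ stable with rate $\beta_n=c\lambda\omega_n$;*
- *almost surely, $\|f_n-f_K\|=O\big(\sqrt{\log\log n/n}\big)$.*

*Proof.* Fix $c'\in(\kappa,c)$. Choose $\epsilon>0$ and $q-1>0$ small, and then $m$ large, so that with $A=1+2\epsilon$,
$$c'q^{-5/2}\big(1-\sqrt{A/\epsilon}\;q^{-m/2}\big)>\kappa A.\tag{2}$$

*The algorithm.* Block $j$ consists of the updates at times $n_j\le n<n_{j+1}$. At its start, compute
$$R_j=s_j\sqrt{\max(\epsilon,A-W_j)},\qquad b_j=\frac{c'\ell_j}{2n_{j+1}^2},$$
$$C_j=(n_{j+1}-n_j)\frac{b_j}{2R_j},\qquad d_j=|\hat f_j-f_{n_j}|_j .$$
Thus $R_j$ is a confidence radius, $b_j$ is the allowance for $\Delta_n$, and $C_j$ is the distance we may travel. If any required quantity is undefined, the algorithm does not move during the block.

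If $d_j>2q^{m/2}s_j$, the block is a *reset*: the algorithm jumps to $\hat f_j$ and stays there. Otherwise the block is *ordinary*, and we set
$$u_j=\min\Big(1,\frac{C_j}{d_j}\Big)\frac{\hat f_j-f_{n_j}}{n_{j+1}-n_j},\qquad \bar f_n=f_{n_j}+(n-n_j)u_j,$$
with $u_j=0$ if $d_j=0$. The update is
$$f_{n+1}=\Pi_K\big(f_n+u_j-\eta_nG(f_n,z_n)\big),\qquad \eta_n=\frac{b_j/2+\langle\bar f_n-\hat f_j,\hat H_ju_j\rangle}{\hat\nu_j}.$$

Fix a sample path on which Lemma 1 holds. For large $j$ we have $R_j^2=(A-W_j)s_j^2$ and
$$|\hat f_j-f_K|_j^2\le R_j^2-\epsilon s_j^2\le(1-\epsilon/A)R_j^2.\tag{3}$$

*Late ordinary blocks are stable.* In such a block, $R_j\asymp s_j$, $b_j\asymp s_j^2/n_j$, and $|\bar f_n-\hat f_j|_j\le d_j=O(s_j)$. Hence
$$|u_j|_j\le\frac{b_j}{2R_j}=O(s_j/n_j),\qquad \eta_n=O(b_j).\tag{4}$$
Since $\|G\|\le1$, induction on $n$ shows that the projection is inactive for every value of $z_n$, and that $\|f_n-\bar f_n\|=O(n_jb_j)=O(s_j^2)$. In particular $\|f_n-f_K\|=O(s_j)$, and
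$$\nabla I(f_n)=\hat H_j(\bar f_n-f_K)+o(s_j).$$
Taylor's formula now gives, uniformly in the block,
$$\begin{aligned}\Delta_n&=-\langle\nabla I(f_n),u_j\rangle+\eta_n\nu(f_n)+O(\|u_j\|^2+\eta_n^2)\\&=b_j/2+\langle f_K-\hat f_j,\hat H_ju_j\rangle+o(b_j).\end{aligned}$$
By (3) and (4), the last inner product has absolute value at most $\sqrt{1-\epsilon/A}\;b_j/2$. So $0<\Delta_n\le b_j\le c\lambda\omega_n$ when $j$ is large. It remains to prove that there are only finitely many resets.

*Resets stop.* Say that block $j$ *arrives* if it is a reset or if $d_j\le C_j$. In either case it ends within $o(s_j)$ of $\hat f_j$. A block that does not arrive ends at $|\cdot|_j$-distance $d_j-C_j+o(s_j)$ from $\hat f_j$.

Suppose that block $j$ arrives, with $j$ large. We show that the next arrival occurs within $m$ blocks and is not a reset. By induction, no reset then occurs after block $j$.

For $1\le l\le m$ put $y_l=|\hat f_{j+l}-\hat f_{j+l-1}|_j/s_j$. Define
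$$v(x)=\frac{y_l}{(q^{1-l}-q^{-l})\,x}\quad\text{for } q^{l-1}\le x<q^l,$$
and $v(x)=0$ for $x\ge q^m$. Let $F(x)=\int_1^xv^2$. Direct integration gives
$$\int_1^\infty\frac{v(x)}x\,dx=\sum_{l=1}^my_l,\qquad F(q^l)=\sum_{i=1}^l\frac{y_i^2}{q^{1-i}-q^{-i}}\le W_{j+l}+o(1).\tag{5}$$
Thus $F\le1+o(1)\le A-\epsilon$, and $\sum y_l\le1+o(1)$ by Cauchy–Schwarz.

If none of the blocks $j+1,\dots,j+l-1$ arrives, the triangle inequality gives
$$d_{j+l}\le s_j\sum_{i=1}^ly_i-\sum_{i=1}^{l-1}C_{j+i}+o(s_j).\tag{6}$$
This is at most $(1+o(1))s_j$, while the reset threshold $2q^{m/2}s_{j+l}$ is at least $(2-o(1))s_j$. So block $j+l$ is ordinary.

Suppose now that none of the blocks $j+1,\dots,j+m$ arrives. Then $C_{j+m}<d_{j+m}$, so (6) yields
$$\frac1{s_j}\sum_{l=1}^mC_{j+l}\le\sum_{l=1}^my_l+o(1)\le\frac{\kappa A}4B+o(1),\qquad B=\int_1^\infty\frac{x^{-3/2}\,dx}{\sqrt{A-F(x)}}.\tag{7}$$
The second inequality is (1) applied to $v/\sqrt A$.

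On the other hand, (5) gives $R_{j+l}\le(1+o(1))s_jq^{-l/2}\sqrt{A-F(q^l)}$. Therefore
$$\frac{C_{j+l}}{s_j}\ge\frac{c'}4\,\frac{(q-1)q^{-l/2-2}}{\sqrt{A-F(q^l)}}-o(1)\ge\frac{c'}4q^{-5/2}\int_{q^{l-1}}^{q^l}\frac{x^{-3/2}\,dx}{\sqrt{A-F(x)}}-o(1).$$
We have $B\ge2/\sqrt A$, and the part of the integral $B$ beyond $q^m$ is at most $2q^{-m/2}/\sqrt\epsilon$. Summing over $l$,
$$\frac1{s_j}\sum_{l=1}^mC_{j+l}\ge\frac{c'}4q^{-5/2}\big(1-\sqrt{A/\epsilon}\;q^{-m/2}\big)B-o(1).$$
By (2), this contradicts (7) for large $j$. ∎

### 2.3 The Converse

The converse rests on an inequality between the speed of an estimator and the width of a confidence interval. The two need not be related in any way. We write $|J|$ for the length of an interval $J$.

**Theorem 2.** *Assume that:*

- *$Z=\{0,1\}$;*
- *$t_n$ is a real number determined by $S_n$;*
- *$J_n\subseteq[0,1]$ is an interval, possibly empty, determined by $S_n$.*

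*Then for Lebesgue-almost every $\theta$, the following holds almost surely under $\rho_\theta$. If $t_n\to\theta$ and $\theta\in J_n$ for all large $n$, then*
$$\limsup_{n\to\infty}\frac{|t_{n+1}-t_n|\,|J_n|}{\omega_n}\ge\kappa\,\theta(1-\theta).$$

*Proof.* We show that infinitely often either an interval is too narrow and misses $\theta$, or the intervals are wide and $\theta$ is too far away for the estimator to reach.

Fix $0<c<\kappa$. The ratio in (1) is continuous on the open unit ball of $L^2$, and does not decrease when $v$ is replaced by $|v|$. So there are a continuous $v\ge0$ of bounded support and a $\delta>0$ such that
$$r(x):=1-4\delta-\int_1^xv^2\ge\delta,\qquad a:=\int_1^\infty\frac{v(x)}x\,dx-\delta>\frac c4\int_1^\infty\frac{x^{-3/2}}{\sqrt{r(x)}}\,dx.\tag{8}$$

Draw $\theta$ uniformly from $(0,1)$, and let $\mathbb P$ be the joint law of $\theta$ and the sample. Given $S_n$, the parameter has a beta density $\pi_n$ with mean $\mu_n=(1+\sum_{i<n}z_i)/(n+2)$ and variance at most $1/n$. Moreover,
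$$\mathbb P(z_n=1|S_n)=\mu_n,\qquad \mu_{n+1}=\mu_n+\frac{z_n-\mu_n}{n+3}.$$
Stirling's and Taylor's formulas give, for large $n$ and uniformly for $\mu_n$ in a compact subset of $(0,1)$,
$$\pi_n\le C\sqrt n,\qquad \pi_n\Big(\mu_n+y\sqrt{\mu_n(1-\mu_n)/n}\Big)\ge C^{-1}\sqrt n\,e^{-y^2/2}\quad\text{for }|y|\le n^{1/7}.\tag{9}$$

Let $N_k=(k!)^6$ and $N_k'=k^4N_k$. For $N_k\le n\le N_{k+1}$ we use the following notation, suppressing $k$:
$$L=\log k,\qquad \sigma^2=\mu_{N_k}(1-\mu_{N_k}),\qquad s=\sigma\sqrt{2L/N_k},$$
$$x_n=n/N_k,\qquad w_n=s\sqrt{r(x_n)/x_n}.$$
In this range $\log\log n=(1+o(1))L$. Let $e=1$ if $\mu_{N_k}\ge t_{N_k}$, and $e=-1$ otherwise.

Let $\tau$ be the first $n\in[N_k,N_k')$ with $|J_n|<2w_n$, or $\tau=\infty$ if there is none. With the convention $\operatorname{dist}(\cdot,\emptyset)=\infty$, define
$$E_k'=\big\{\tau<\infty,\ \operatorname{dist}(\mu_{N_{k+1}},J_\tau)>(N_k')^{-1/2}\big\},$$
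$$E_k''=\big\{\tau=\infty,\ e(\mu_{N_{k+1}}-\mu_{N_k})\ge as\big\}.$$
Both events are determined by $S_{N_{k+1}}$. For every $n\le N_{k+1}$, Chebyshev's inequality gives
$$\mathbb P\big(|\theta-\mu_{N_{k+1}}|>(N_k')^{-1/2}\,\big|\,S_n\big)\le N_k'/N_{k+1}\le k^{-2}.\tag{10}$$

*Step 1: almost surely, $E_k'\cup E_k''$ occurs infinitely often.* Fix a compact interval $U\subset(0,1)$, and condition on a value of $S_{N_k}$ with $\mu_{N_k}\in U$. All probabilities in this step are conditional, and all estimates are uniform in this value.

For large $k$, define a second law $\mathbb Q$ for the observations at times $N_k\le n<N_{k+1}$ by
$$\mathbb Q(z_n=1|S_n)=\mu_n+\zeta_n,\qquad \zeta_n=e\,s\,v(x_n)\,\mathbf 1\{|\mu_n-\mu_{N_k}|\le1/k\}.$$
Under $\mathbb Q$, the difference $\mu_n-\mu_{N_k}$ is the sum of the drift $\sum_{N_k\le i<n}\zeta_i/(i+3)=O(s)$ and a martingale of variance at most $1/N_k$. By Doob's inequality, the martingale stays within $\delta s/2$ of zero with probability $1-O(1/L)$. On that event all the indicators equal one, because $s=o(1/k)$. The total drift is then $es\big(\int v(x)x^{-1}dx+o(1)\big)$, and so
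$$e(\mu_{N_{k+1}}-\mu_{N_k})\ge as.\tag{11}$$

Let $\Lambda_n$ be the logarithm of $d\mathbb Q/d\mathbb P$ restricted to $S_n$. The increment $\Lambda_{n+1}-\Lambda_n$ is $O(|\zeta_n|)$. Its conditional $\mathbb Q$-mean is a Bernoulli relative entropy, equal to
$$(1+o(1))\frac{\zeta_n^2}{2\sigma^2}\le(1+o(1))\frac{L\,v(x_n)^2}{N_k}.$$
The martingale part of $\Lambda_n$ has variance $O(L)$. By Doob's inequality again, with probability $1-O(1/L)$ we have $\Lambda_n\le L(\int_1^{x_n}v^2+\delta)$ for all $n$ in the range.

Let $\Gamma_n$ be the event that
$$|\mu_i-\mu_{N_k}|\le1/k\quad\text{and}\quad\Lambda_i\le L\big(1-3\delta-r(x_i)\big)\qquad\text{for all }N_k\le i\le n.$$
Let $\Gamma$ be the intersection of $\Gamma_{N_{k+1}}$ with the event (11). We have shown that $\mathbb Q(\Gamma)\ge1/2$ for large $k$.

On $\{\tau=n\}\cap\Gamma_n$, the interval $J_n$ misses one of the half-lines $(-\infty,\mu_n-w_n]$ and $[\mu_n+w_n,\infty)$. Consider the points of that half-line whose distance from its endpoint lies between $3n^{-1/2}$ and $4n^{-1/2}$. In (9) they correspond to $y^2/2\le L(r(x_n)+o(1))$, so their posterior mass is at least $k^{-r(x_n)-\delta}$. Combining this with (10),
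$$\mathbb P(E_k'|S_n)\ge k^{-r(x_n)-\delta}-k^{-2}\ge k^{-r(x_n)-2\delta}.$$
Changing measure at time $n$ gives
$$\mathbb P(E_k')\ge\sum_nk^{-r(x_n)-2\delta}\,k^{-1+3\delta+r(x_n)}\,\mathbb Q(\tau=n,\Gamma_n)\ge k^{-1+\delta}\,\mathbb Q(\tau<\infty,\Gamma).$$
Changing measure at time $N_{k+1}$ gives $\mathbb P(E_k'')\ge k^{-1+\delta}\,\mathbb Q(\tau=\infty,\Gamma)$.

Adding the two bounds, we find $\mathbb P(E_k'\cup E_k''|S_{N_k})\ge1/k$ whenever $k$ is large and $\mu_{N_k}\in U$. Since $\mu_n\to\theta\in(0,1)$ and $U$ is arbitrary, Lévy's lemma completes the step.

*Step 2: two estimates that hold eventually.* By (10) and the Borel–Cantelli lemma, almost surely
$$|\theta-\mu_{N_{k+1}}|\le(N_k')^{-1/2}\quad\text{for all large }k.\tag{12}$$
Next, let $X_n=1/|J_n|$ if $\theta\in J_n$ and $\mu_n\in U$, and $X_n=0$ otherwise. By (9), $\mathbb EX_n\le C\sqrt n$. Hence $\sum_{n\ge N_k'}\omega_nX_n$ has expectation $O(L/\sqrt{N_k'})$, and it exceeds $N_k^{-1/2}$ with probability $O(L/k^2)$.

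Apply the Borel–Cantelli lemma, and let $U$ increase to $(0,1)$ along a sequence. Almost surely on the event that $\theta\in J_n$ eventually,
$$\sum_{n\ge N_k'}\frac{\omega_n}{|J_n|}\le N_k^{-1/2}=o(s)\quad\text{for all large }k.\tag{13}$$

*Step 3: conclusion.* Take an outcome for which Steps 1 and 2 hold. Suppose that $t_n\to\theta$, and that for all large $n$,
$$\theta\in J_n\quad\text{and}\quad|t_{n+1}-t_n|\,|J_n|\le c\,\theta(1-\theta)\,\omega_n.$$
By (12), $E_k'$ fails for all large $k$. So $E_k''$ occurs infinitely often. For such $k$, the choice of $e$ and (12) give
$$|\theta-t_{N_k}|\ge e(\theta-\mu_{N_k})\ge s(a-o(1)).$$
But $|J_n|\ge2w_n$ for $N_k\le n<N_k'$, and $\theta(1-\theta)L\sim s^2N_k/2$. Using (13),
$$|\theta-t_{N_k}|\le\sum_{n\ge N_k}|t_{n+1}-t_n|\le\sum_{n=N_k}^{N_k'-1}\frac{c\,\theta(1-\theta)\omega_n}{2w_n}+o(s)=s\Big(\frac c4\int_1^\infty\frac{x^{-3/2}}{\sqrt{r(x)}}\,dx+o(1)\Big).$$
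This contradicts (8), so the supposed event is $\mathbb P$-null. Let $c\uparrow\kappa$ along a sequence and apply Fubini's theorem. ∎

A stable algorithm defines a confidence interval: the set of parameters under which its next update would satisfy the stability inequality. This leads to the lower bound.

**Theorem 3.** *Assume that:*

- *$p=1$ and $Z=\{0,1\}$;*
- *$(f_n)$ is any online algorithm.*

*Then for almost every $\theta$ such that $\rho_\theta$ is regular, the following holds almost surely. If $f_n\to f_K$, then no interval of length less than $\kappa\lambda$ contains $\Delta_n/\omega_n$ for all large $n$.*

*In particular, if the algorithm is strongly consistent and $\mathrm{CV}_{on}$ stable with rate $\beta_n$ at such a $\theta$, then*
$$\limsup_{n\to\infty}\frac{n^2\beta_n}{\log\log n}\ge\kappa\lambda.$$

*Proof.* Given $S_n$, let $h_n(z)$ be the value of $V(f_n,z_n)-V(f_{n+1},z_n)$ when $z_n=z$. Extend $h_n$ from $\{0,1\}$ to an affine function on $[0,1]$, with slope $h_n'$. This function does not depend on $\theta$, and $\Delta_n=h_n(\theta)$.

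For rationals $\alpha<\alpha'$, put
$$J_n=\big\{t\in[0,1]:\ \alpha\omega_n\le h_n(t)\le\alpha'\omega_n,\ |t-\mu_n|\le n^{-1/4}\big\}.$$
Also put
$$t_n=\psi(f_n),\qquad\psi(f)=\frac{V'(f,0)}{V'(f,0)-V'(f,1)},$$
with $\psi=0$ where the denominator vanishes. We apply Theorem 2 to these countably many choices at once.

Let $\rho_\theta$ be regular, and set $D=V'(f_K,0)-V'(f_K,1)$. The equation $I'(f_K)=0$ gives $V'(f_K,z)=(\theta-z)D$. Thus $\Sigma=\theta(1-\theta)D^2$, so $D\ne0$, and
$$\psi(f_K)=\theta,\qquad\psi'(f_K)=H/D,\qquad\lambda=\theta(1-\theta)D^2/H.$$

Suppose that $f_n\to f_K$ and that $\Delta_n/\omega_n\in[\alpha,\alpha']$ eventually. Then $t_n\to\theta$, and almost surely $\theta\in J_n$ eventually. The mean value theorem, applied to $V(\cdot,z_n)$ and to $\psi$, gives
$$t_{n+1}-t_n=(1+o(1))\frac{H}{D^2}\,\frac{h_n(z_n)}{z_n-\theta}=(1+o(1))\frac{\theta(1-\theta)}{\lambda}\Big(h_n'+\frac{\Delta_n}{z_n-\theta}\Big).\tag{14}$$
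By the definition of $J_n$, we have $|h_n'||J_n|\le(\alpha'-\alpha)\omega_n$ and $|\Delta_n||J_n|=o(\omega_n)$. The upper limit in Theorem 2 is therefore at most $\theta(1-\theta)(\alpha'-\alpha)/\lambda$. Hence $\alpha'-\alpha\ge\kappa\lambda$. ∎

**Remark 1.** The bound applies to distribution-free supervised learning in any dimension. Consider least squares or logistic regression over a nonzero linear space of functions. Let the labels be binary, and let the input be a fixed point $x_0$ at which not all these functions vanish. Then $f_n(x_0)$ is an algorithm for the problem of Example 1. So no algorithm that is strongly consistent for all distributions can have rate $o(\omega_n)$ for all of them.

### 2.4 Gradient Noise of Higher Rank

The proof of Theorem 3 uses the fact that, in one dimension, a small move necessarily changes the current loss. If the gradients point in two independent directions, an algorithm can instead travel along level sets.

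**Theorem 4.** *Let $\beta_n\to0$ be any positive sequence. There is an online algorithm that is strongly consistent and $\mathrm{CV}_{on}$ stable with rate $\beta_n$ whenever:*

- *$\rho$ is regular;*
- *$\operatorname{rank}\Sigma\ge2$.*

*Proof.* Use the blocks $n_j=2^j$, and do not move if $\hat f_j$ is undefined. If $\|f_{n_j}-\hat f_j\|>1/j$, reset to $\hat f_j$ as before.

Otherwise, at each time $n$ of the block, let $f_n'$ be the point of $\{f\in K:V(f,z_n)=V(f_n,z_n)\}$ nearest to $\hat f_j$, with ties broken lexicographically. Put
$$f_{n+1}=\Pi_K\big(f_n'-\eta_n\nabla V(f_n',z_n)\big),\qquad\eta_n=\frac{\min(\beta_n,2^{-n})}{1+\|\nabla V(f_n',z_n)\|^2}.$$
Within the block, $d_n=\|f_n-\hat f_j\|$ satisfies $d_{n+1}\le d_n+2^{-n}$.

Write $g=\nabla V(f_K,z)$. There is an $\alpha\in(0,1/3)$ such that, for all unit vectors $e$,
$$\mathbb P\big(\|g\|\ge\alpha,\ |\langle g,e\rangle|\le(1-3\alpha)\|g\|\big)\ge\alpha.\tag{15}$$
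Indeed, the rank condition gives such an $\alpha$ for each $e$. Half of it works in a neighborhood of $e$, and the unit sphere is compact.

Take $j$ so large that $2^{1-n_j}\le1/j$, $3/j\le\alpha^2/M$, and the ball of radius $3/j$ about $f_K$ lies in $K$. Condition on a value of $S_{n_j}$ for which there is no reset and $\|\hat f_j-f_K\|\le1/j$. Then $d_n\le2/j$, all iterates of the block lie in this ball, and the projection is inactive.

Suppose $d_n>0$, and let $z_n$ lie in the event (15) for $e=(f_n-\hat f_j)/d_n$. Throughout the ball, $\|\nabla V(\cdot,z_n)-g\|\le\alpha\|g\|$. Hence
$$|V(f_n,z_n)-V(\hat f_j,z_n)|\le(1-2\alpha)\|g\|\,d_n,$$
while the derivative of $V(\cdot,z_n)$ in the direction $g/\|g\|$ is at least $(1-\alpha)\|g\|$. By the intermediate value theorem, the level set through $f_n$ passes within $(1-2\alpha)d_n/(1-\alpha)\le(1-\alpha)d_n$ of $\hat f_j$. It follows that
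$$\mathbb E[d_{n+1}|S_n]\le(1-\alpha^2)d_n+2^{-n}.$$

The expected distance at the end of the block is therefore at most $(1-\alpha^2)^{n_j}+2^{1-n_j}$. By Lemma 1, $\|\hat f_j-f_K\|$ is almost surely exponentially small in $j$. Markov's inequality and the Borel–Cantelli lemma now show that $\|f_{n_{j+1}}-\hat f_j\|\le2^{-j}$ for all large $j$; after a reset this is trivial. So resets eventually stop, and $f_n\to f_K$.

Finally, for large $n$ we have $\eta_n\le1/M$, and smoothness and convexity give
$$\tfrac12\eta_n\|\nabla V(f_n',z_n)\|^2\le V(f_n,z_n)-V(f_{n+1},z_n)\le\eta_n\|\nabla V(f_n',z_n)\|^2\le\beta_n .$$
The left side is positive whenever $\|g\|\ge\alpha$. Thus $0<\Delta_n\le\beta_n$. ∎

## A Remarks on the Assumptions

- **The index $N$ is random in [7].** Take the square loss on $K=\mathbb R$ with standard Gaussian data. SGD has $\Delta_n=(\gamma_n-\gamma_n^2/2)(1+f_n^2)$, and $f_n$ is Gaussian. So $\Delta_n\le C\gamma_n$ cannot hold almost surely from a deterministic time on.

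- **With a deterministic $N$, SGD is optimal for coins.** Take the square loss of Example 1 with $K=[1/4,3/4]$, so that $|f_{n+1}-f_n|\le4|h_n(z_n)|$. Suppose that, for two parameters $\theta\ne\theta'$ in $K$, we have $|\Delta_n|\le\beta_n$ almost surely from a deterministic time on. Every history has positive probability under both parameters, and $h_n$ is affine. Hence $|f_{n+1}-f_n|\le C\beta_n$ on every sufficiently long history.

  If $\sum\beta_n<\infty$, the iterates move less than $|\theta-\theta'|/3$ after some fixed time. Then weak consistency fails for one of the two parameters. Conversely, let $\beta_n\in(0,1]$ tend to zero and not be summable. SGD with $\gamma_n=\beta_n/(1+\sum_{i\le n}\beta_i)$ meets the conditions of Example 2, and satisfies $0<\Delta_n\le\beta_n$ for all $n$.

- **Weak consistency suffices for the lower bound on that problem.** If $\Delta_n=O(\omega_n)$, then $|f_{n+1}-f_n|=O(\omega_n/|J_n|)$ for a suitable choice of the intervals in Theorem 3. By (13) this is summable, for almost every $\theta$. So $f_n$ converges almost surely, and weak consistency implies strong consistency.

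- **Absolute values.** If the absolute value is placed inside the expectation defining $\Delta_n$, the optimal order becomes $n^{-3/2}\sqrt{\log\log n}$. The algorithm of Theorem 1 attains this order, by (4). For the lower bound, apply Theorem 2 with $t_n=\psi(f_n)$ and $J_n=\{t\in[0,1]:|t-\mu_n|\le\sqrt{\log\log n/n}\}$. These intervals eventually contain $\theta$ by the law of the iterated logarithm. The first equality in (14) then bounds $|h_n(z_n)|$ from below infinitely often, and both values of $z_n$ have fixed positive probability.

- **Memory and randomization.** The algorithms of Theorems 1 and 4 use memory, and we do not claim these rates for memoryless rules. Theorem 3 covers both kinds. By Fubini's theorem it also covers randomized algorithms when $\Delta_n$ is conditioned on the random seed. It makes no claim when $\Delta_n$ averages over the seed.

## B Bounds on the Constant

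**Lemma 2.** $6/5\le\kappa\le4/3$.

*Proof.* For the lower bound take $v(x)=\frac t2x^{-5/8}$ with $0<t<1$. The numerator in (1) is $16t/5$. Since $1-\int_1^xv^2\ge x^{-1/4}$, the denominator is at most $8/3$. Let $t\uparrow1$.

For the upper bound, let $v$ be admissible and put
$$r(x)=1-\int_1^xv^2,\qquad \Phi(r)=\tfrac12\big(r^{-1/2}-r^{3/2}\big),\qquad Y(x)=x^{-1/2}\Phi(r(x)).$$
Then $Y(1)=Y(\infty)=0$ and $\Phi'(r)=-\frac14r^{-3/2}(1+3r^2)$. By the arithmetic–geometric mean inequality,
$$\frac vx\le x^{-1/2}|\Phi'|v^2+\frac{x^{-3/2}}{4|\Phi'|}=Y'+x^{-3/2}r^{-1/2}\Big(\frac{1-r^2}4+\frac{r^2}{1+3r^2}\Big).$$
The expression in parentheses equals
$$\frac13-\frac{(1-3r^2)^2}{12(1+3r^2)}\le\frac13 .$$
Integrating over $[1,\infty)$ shows that the ratio in (1) is at most $4/3$. ∎
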